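\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Efficiency Bounds for Covariance Eigenvalues from Sparse Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
We ask how accurately a simple eigenvalue $\lambda_k$ of a smooth covariance function can be estimated when each of $n$ curves is measured with error at a fixed number $N\ge2$ of independent random points. For Gaussian errors, and curves that are Gaussian or uniformly bounded, we find the exact local asymptotic minimax variance. A regression adjustment of the tensor-product spline estimator attains it without knowledge of the law of the curves or of the design density. The unadjusted estimator attains it only when the covariance has rank one and the design density is the squared eigenfunction, and its loss of efficiency can be arbitrarily large. For Gaussian curves whose eigenfunctions are a fixed finite system of Chebyshev type, such as Legendre polynomials, the optimal variance has order $(\lambda_{\min(N,k)}+\sigma^2)^2$, uniformly in the eigenvalues and the error variance $\sigma^2$. The variance of the unadjusted estimator is at least of order $(\lambda_1+\sigma^2)^2$. For Gaussian errors and any curves with bounded fourth moments, we also give a closed-form lower bound that is sharp as $N\to\infty$.

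\textbf{Keywords:} covariance operator; eigenvalue; functional data; local asymptotic minimax; semiparametric efficiency.

\section{Introduction}
The eigenvalues of a covariance operator measure how much variation each functional principal component carries. When each curve is seen at only a few random times, they are usually estimated by smoothing products of pairs of measurements and diagonalizing the fitted surface. \citet{HMW} showed that these estimates converge at the rate $n^{-1/2}$, although the surface does not. \citet{ZWY} proved asymptotic normality for a kernel smoother, and \citet{CLH} did so for a tensor-product spline estimator. The latter authors split the variance into three terms, according to whether two pairs share two, one or no visits. They also argued that the spline estimator is the more efficient of the two under dense sampling.

This leaves open how small the variance can be. Under dense sampling the spline estimator already has the variance available from complete curves, so the question concerns sparse designs. Recent minimax theory addresses rates: \citet{YY} treat covariances and eigenfunctions, \citet{HW} treat common observation grids, and \citet{CH} obtain root-$n$ eigenvalues under very little smoothness. Rates are also known for likelihood methods \citep{PP}, and efficiency bounds are known for mean parameters of clustered data \citep{WCL}. We know of no efficiency bound for an eigenvalue under sparse sampling.

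Smoothing pair products neglects one feature of the model: the time of a visit is independent of everything recorded at the other visits. This independence supplies many statistics of mean zero, which we call design contrasts. We show that regressing the spline estimator on them removes all the variance that can be removed, provided the errors are Gaussian and the curves are Gaussian or uniformly bounded. In the Gaussian case, nothing further is gained by knowing that the curves are Gaussian, or by knowing the mean, the error variance and the design density.

We then determine the size of the gain. The variance of the spline estimator of $\lambda_k$ typically contains a term of order $\lambda_1^2/N^2$, however small $\lambda_k$ is. For Gaussian curves with a fixed finite set of eigenfunctions of Chebyshev type, the optimal variance at fixed $N$ has order
\[
(\lambda_{\min(N,k)}+\sigma^2)^2 .
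\]
Each additional visit thus removes one leading component, and $k$ visits are necessary and sufficient to remove all those above the $k$th. The spline estimator needs $N$ at least of order $\lambda_1/(\lambda_k+\sigma^2)$ to reach the same accuracy.

Several ingredients are classical. Projecting an influence function away from known mean-zero statistics underlies the missing-data theory of \citet{RRZ}, and was used for constraints on marginal laws by \citet{BRW} and \citet{PS}. The work here is to show that the design contrasts exhaust these statistics. For this we combine rapidly switching curves \citep{Young} with polarization \citep{Halmos}. Our determinantal statistics are related to error contrasts \citep{PT} and to the quadrature rule of \citet{EZ}. The use of a fitted curve as a control variate follows \citet{OGC} and \citet{PW}.

Section~\ref{sec:theory} states the bounds, Section~\ref{sec:impl} constructs the efficient estimator, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:end} concludes, and the appendix contains the proofs.

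\section{Statistical framework and efficiency bounds}\label{sec:theory}
We use the model of \citet{CLH} with a common, fixed number $N\ge2$ of visits:
\begin{equation}\label{model}
Y_{ij}=m(X_{ij})+\xi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N .
\end{equation}
The $\xi_i$ are i.i.d.\ centered continuous processes on $[0,1]$ with covariance $G(x,x')=\sum_l\lambda_l\psi_l(x)\psi_l(x')$, where $\lambda_1\ge\lambda_2\ge\cdots$ and the $\psi_l$ are orthonormal. The $X_{ij}$ are i.i.d.\ with density $f$, and the $\epsilon_{ij}$ are i.i.d.\ with mean zero and variance one. These three families are independent.

\paragraph{Notation}
We drop the index $i$ for a generic subject. Put $Z_j=(X_j,Y_j)$ and $U_j=Y_j-m(X_j)$. The vectors $\bm X$ and $\bm U$ collect the $N$ visits, and $Z_{-j}=(Z_l)_{l\ne j}$. For functions $g$ and $H$ of one and two variables, $g_X$ is the vector $\{g(X_j)\}$ and $H_X$ is the matrix $\{H(X_j,X_l)\}$. The covariance matrix of $\bm U$ given $\bm X$ is $\Sigma_X$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_2$ refer to Lebesgue measure, and $P$ is the law of $(Z_1,\dots,Z_N)$. For the index $k$ of interest, set
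\[
\zeta_k=\langle\xi,\psi_k\rangle,\qquad w=\frac{\psi_k}{f},\qquad w_j=w(X_j),\qquad
\tau_k=\int_0^1\frac{\sigma^2\psi_k^2}{f},\qquad B_k=\int_0^1\frac{\xi^2\psi_k^2}{f}.
\]

\subsection{The spline estimator and design contrasts}
Let $\widehat m$ be the least-squares spline fit to all the $(X_{ij},Y_{ij})$, and put $\widehat U_{ij}=Y_{ij}-\widehat m(X_{ij})$. Let $\widehat G$ be the least-squares tensor-product spline fit to the products $\widehat U_{ij}\widehat U_{il}$, $j\neq l$. Its $k$th eigenpair $(\widehat\lambda_k,\widehat\psi_k)$ is the feasible estimator of \citet{CLH}. We impose the following conditions.
\begin{itemize}
\item[(A1)] The density $f$ is bounded away from zero and infinity. The functions $m$ and $G$ are H\"older smooth of some order $q>2$.
\item[(A2)] $\sup_x\E\xi^4(x)<\infty$, $\E\epsilon^4<\infty$, and $\sigma$ is bounded.
\item[(A3)] The eigenvalue $\lambda_k$ is positive and simple.
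\item[(A4)] Both fits use splines of fixed order $p\ge q$ with $J\asymp n^\gamma$ equally spaced knots, where $1/(2q)<\gamma<1/4$.
\end{itemize}

\begin{proposition}\label{prop:lin}
Under (A1)--(A4), $\sqrt n(\widehat\lambda_k-\lambda_k)=n^{-1/2}\sum_i\varphi_i+o_p(1)$, where $\varphi_i$ is the value for subject $i$ of
\[
\varphi=\frac1{N(N-1)}\sum_{j\ne l}w_jw_l\{U_jU_l-G(X_j,X_l)\}.
\]
\end{proposition}

This is the linearization behind the eigenvalue limit theorem of \citet{CLH}. We prove it only to be self-contained. Sorting pairs by their overlap gives their formula for $S_{N,k}=\E\varphi^2$:
\begin{align*}
S_{N,k}={}&\frac{(N-2)(N-3)}{N(N-1)}\Var(\zeta_k^2)
+\frac{4(N-2)}{N(N-1)}\Big[\E\{\zeta_k^2(\tau_k+B_k)\}-\lambda_k^2\int_0^1\frac{\psi_k^4}{f}\Big]\\
&+\frac2{N(N-1)}\Big[\E(\tau_k+B_k)^2-\E\{w_1^2w_2^2G^2(X_1,X_2)\}\Big].
\end{align*}
For Gaussian curves, $\E(\zeta_k^2B_k)\ge2\lambda_k^2\int\psi_k^4/f$ and $\Var(B_k)=2\E\{w_1^2w_2^2G^2(X_1,X_2)\}$. In that case
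\begin{equation}\label{Slow}
S_{N,k}\ge\frac{2}{N(N-1)}\Big[\int_0^1\frac{\psi_k^2(x)}{f(x)}\{\sigma^2(x)+G(x,x)\}\,dx\Big]^2 .
\end{equation}

Define the spaces of \emph{design contrasts} by
\[
\mathcal C_j=\big\{h(X_j,Z_{-j})\in L^2(P):\ \E(h\mid Z_{-j})=0\big\},\qquad
\mathcal C=\overline{\mathcal C_1+\dots+\mathcal C_N}.
\]
A member of $\mathcal C_j$ uses the time of visit $j$ but not its response. Since $X_j$ is independent of $Z_{-j}$, the constraint reads $\int h(x,Z_{-j})f(x)\,dx=0$ and does not involve the law of the curves. Let $\varphi^*$ be $\varphi$ minus its orthogonal projection onto $\mathcal C$, and define
\begin{equation}\label{Vdef}
V_{N,k}=\E\varphi^{*2}=\min_{h\in\mathcal C}\E(\varphi-h)^2,\qquad
V^\circ_{N,k}=\Var(\zeta_k^2)+\frac{4\lambda_k\tau_k}{N}+\frac{2\tau_k^2}{N(N-1)} .
\end{equation}

\subsection{Local minimax lower bounds}
The lower bounds need one more condition.
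\begin{itemize}
\item[(B1)] The errors $\epsilon_{ij}$ are standard normal, and $\inf_x\sigma(x)>0$.
\end{itemize}
We consider two families of paths $(P_t)$, defined for small $t\ge0$ and starting at $P$. Both keep $f$, $\sigma$ and the error law fixed, and both preserve (A1)--(A3). Let $g_r$ be finitely many polynomials and let $\alpha_r\ge0$.
\begin{itemize}
\item A \emph{mixture path} replaces the curve $m+\xi$ by $m+g_r$ with probability $t\alpha_r$.
\item If $\xi$ is Gaussian, a \emph{Gaussian path} keeps the curve Gaussian with mean $m$ and changes its covariance to $G+t\sum_r\alpha_r\,g_r\otimes g_r$.
\end{itemize}
We call $v$ a \emph{local minimax bound} along a family of paths if
\begin{equation}\label{LAM}
\sup_{\mathcal I}\liminf_{n\to\infty}\max_{(P_t)\in\mathcal I}
\E_{P_{1/\sqrt n}}\,\ell\big(\sqrt n\{T_n-\lambda_k(P_{1/\sqrt n})\}\big)\ge\int\ell\,d\mathcal N(0,v)
\end{equation}
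for all estimators $T_n$ and all even losses $\ell\ge0$ that are nondecreasing on $[0,\infty)$. Here $\mathcal I$ ranges over finite subfamilies.

\begin{theorem}\label{thm:lower}
Suppose that (A1)--(A3) and (B1) hold.
\begin{itemize}
\item[(1)] If $\|\xi\|_\infty$ is bounded by a constant, then $V_{N,k}$ is a local minimax bound along mixture paths.
\item[(2)] If $\xi$ is Gaussian, then $V_{N,k}$ is a local minimax bound along Gaussian paths. Moreover, with $H$ ranging over nonzero symmetric continuous kernels,
\begin{equation}\label{dual}
V_{N,k}=\sup_H\frac{2\langle H,\psi_k\otimes\psi_k\rangle^2}{\E\tr\{(\Sigma_X^{-1}H_X)^2\}} .
\end{equation}
\item[(3)] For every law of $\xi$, $V^\circ_{N,k}$ is a local minimax bound along mixture paths.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:est} below attains $V_{N,k}$ with a single estimator that is valid under (A1)--(A4). Parts (1) and (2) are therefore exact.

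\subsection{The removable part of the variance}
The three terms of $V^\circ_{N,k}$ correspond to the three overlap patterns in $S_{N,k}$. Beyond the complete-curve variance $\Var(\zeta_k^2)$, they retain only the effect of measurement error. The quantity $B_k$, which comes from sampling the curve at random times, is absent.

\begin{theorem}\label{thm:floor}
Suppose that (A1)--(A3) and (B1) hold.
\begin{itemize}
\item[(1)] $V^\circ_{N,k}\le V_{N,k}\le S_{N,k}$.
\item[(2)] $V_{N,k}=S_{N,k}$ if and only if $G$ has rank one and $f=\psi_k^2$ almost everywhere.
\item[(3)] As $N\to\infty$ with the rest of the model fixed,
\[
V_{N,k}-\Var(\zeta_k^2)=\Big(\frac{4\lambda_k\tau_k}N+\frac{2\tau_k^2}{N^2}\Big)\{1+o(1)\},
\]
uniformly over any set of indices $k$ on which $\|\psi_k\|_\infty$ and $\E\zeta_k^4/\lambda_k^2$ are bounded.
\end{itemize}
\end{theorem}

The uniformity in (3) shows that the gain for high components persists as $N$ grows. Take Gaussian curves with infinitely many simple eigenvalues and uniformly bounded eigenfunctions. If $N,k\to\infty$ with $N\lambda_k\to0$, then (3) and \eqref{Slow} give
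\[
\liminf\frac{S_{N,k}}{V_{N,k}}\ge\Big\{1+\inf_x\frac{G(x,x)}{\sigma^2(x)}\Big\}^2 .
\]
This compares asymptotic variances, so the limit in $n$ is taken first.

\subsection{One component per visit}
We next fix $N$ and vary the spectrum. Write $g[t_1,\dots,t_j]$ for a divided difference of $g$, with ties allowed.
\begin{itemize}
\item[(C1)] For $l\le k$, $\psi_l=\psi_1\cdot(p_l\circ\chi)$. Here $\chi$ is a homeomorphism of $[0,1]$ onto an interval $T$, $p_1=1$ and $p_l\in C^k(T)$. For every $d<k$, the determinant $\det\{p_l[t_1,\dots,t_j]\}_{j,l\le d}$ has no zero on $T^d$.
\end{itemize}
Up to a weight and a change of variable, (C1) says that the leading eigenfunctions form an extended complete Chebyshev system \citep{KS}. It holds whenever $p_l$ is a polynomial of exact degree $l-1$, because the matrix is then triangular with constant nonzero diagonal entries. This covers the Legendre eigenfunctions in the simulations of \citet{CLH}. With $\chi(x)=\cos\pi x$, it also covers the systems $\cos\{(l-1)\pi x\}$, $\sin(l\pi x)$ and $\sin\{(l-\frac12)\pi x\}$.

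Put $\Lambda_s=\sup_x\sum_{l\ge s}\lambda_l\psi_l^2(x)$.

\begin{theorem}\label{thm:visits}
Suppose that (A1)--(A3) and (B1) hold, $\xi$ is Gaussian, and $\sigma$ is constant. There are constants $c,C>0$, depending only on $N$, $k$, $f$ and $\psi_1,\dots,\psi_k$, with the following properties.
\begin{itemize}
\item[(1)] Under (C1), with $s=\min(N,k)$,
\[
c(\lambda_s+\sigma^2)^2\le V_{N,k}\le C(\Lambda_s+\sigma^2)^2,\qquad\text{whereas}\qquad S_{N,k}\ge c(\lambda_1+\sigma^2)^2 .
\]
\item[(2)] Without (C1), the upper bound on $V_{N,k}$ holds with $s=\min(N-1,k)$.
\end{itemize}
\end{theorem}

For a fixed finite set of eigenfunctions, $\Lambda_s\le\lambda_s\sum_l\|\psi_l\|_\infty^2$. Part (1) then gives $V_{N,k}\asymp(\lambda_{\min(N,k)}+\sigma^2)^2$, uniformly in the eigenvalues and in $\sigma$.

The upper bound in (1) comes from statistics of the form
\begin{equation}\label{det}
\mathcal D_\rho(\bm U)=\prod_{j=1}^s\frac{\rho(X_j)}{f(X_j)}\;
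\Big[\det\big\{\psi_1(X_j),\dots,\psi_{s-1}(X_j),U_j\big\}_{j\le s}\Big]^2 .
\end{equation}
The determinant cancels the first $s-1$ components of the curve exactly. Squaring it introduces the terms $U_j^2$, which are contaminated by the error variance. A suitable \emph{signed} weight $\rho$ cancels them in expectation.

\section{Implementation}\label{sec:impl}
The efficient estimator needs one ridge regression after the spline fit. Let $\bm B(x,x')$ be the tensor-product spline basis, and let $\widehat{\mathbf Q}$ be the average of $\bm B\bm B^\top$ over all observed pairs. Define
\[
\widehat v=\bm B^\top\widehat{\mathbf Q}^{-1}\langle\bm B,\widehat\psi_k\otimes\widehat\psi_k\rangle,\qquad
\widehat\varphi_i=\frac{1}{N(N-1)}\sum_{j\ne l}\widehat v(X_{ij},X_{il})\{\widehat U_{ij}\widehat U_{il}-\widehat G(X_{ij},X_{il})\}.
\]
The mean square of the $\widehat\varphi_i$ is the sandwich variance estimate of \citet{CLH}.

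Enumerate all triples $(j_r,b_r,c_r)$, $r\ge1$, in which $j_r\le N$, $b_r$ is the indicator of an interval, and $c_r$ is the indicator of a box in $\mathbb R^{2N-2}$, all with rational endpoints. For $r\le M_n$, let
\[
\widehat T_{ir}=\{b_r(X_{ij_r})-\bar b_r\}\{c_r(Z_{i,-j_r})-\bar c_r\},
\]
where bars denote averages over subjects. With $\widehat{\bm T}_i=(\widehat T_{ir})_{r\le M_n}$, set
\begin{gather*}
\widehat{\bm\beta}=\mathop{\arg\min}_{\bm\beta}\Big\{\frac1n\sum_i(\widehat\varphi_i-\bm\beta^\top\widehat{\bm T}_i)^2+\frac{|\bm\beta|^2}{M_n}\Big\},\\
\check\lambda_k=\widehat\lambda_k-\frac1n\sum_i\widehat{\bm\beta}^\top\widehat{\bm T}_i,\qquad
\widehat V=\frac1n\sum_i(\widehat\varphi_i-\widehat{\bm\beta}^\top\widehat{\bm T}_i)^2 .
\end{gather*}

\begin{theorem}\label{thm:est}
Suppose that (A1)--(A4) hold, $M_n\to\infty$ and $M_n=n^{o(1)}$. Then
\[
\sqrt n(\check\lambda_k-\lambda_k)=n^{-1/2}\sum_i\varphi_i^*+o_p(1)\xrightarrow{d}\mathcal N(0,V_{N,k}),\qquad \widehat V\xrightarrow{p}V_{N,k}.
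\]
If (B1) also holds, then $T_n=\check\lambda_k$ gives equality in \eqref{LAM} with $v=V_{N,k}$, for both families of paths and every bounded continuous $\ell$.
\end{theorem}

Whenever $V_{N,k}>0$, the interval $\check\lambda_k\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ has asymptotic level $1-\alpha$. Its validity needs neither Gaussian errors nor Gaussian curves, and asymptotically it is never longer than the unadjusted interval.

\section{Examples}\label{sec:ex}
In each example $f=1$ and the errors are Gaussian with constant variance $\sigma^2$. We call a quadratic form $\bm U^\top\mathbf A(\bm X)\bm U$, with $\mathbf A$ symmetric and square integrable, \emph{unbiased} if $\E(g_X^\top\mathbf Ag_X)=\langle g,\psi_k\rangle^2$ for every polynomial $g$. By Lemma~\ref{lem:quad}, the expected conditional variance of such a form, given $\bm X$, is at least $V_{N,k}$.

\subsection{A dominant random level}
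Let $\xi$ be Gaussian of rank two, with $\psi_1=1$ and $\psi_2(x)=\sqrt3(2x-1)$, and take $k=2$. The form $-\frac12\psi_2(X_1)\psi_2(X_2)(U_1-U_2)^2$ is unbiased. It is the simplest case of \eqref{det}. Since $\int\psi_2^4=9/5$ and $\int\psi_2^6=27/7$, Lemma~\ref{lem:quad} and \eqref{Slow} give
\[
V_{N,2}\le13.6\lambda_2^2+7.2\lambda_2\sigma^2+2\sigma^4,\qquad
S_{N,2}\ge\frac{2(\lambda_1+1.8\lambda_2+\sigma^2)^2}{N(N-1)} .
\]
For $N=4$, $\lambda_1=1$ and $\lambda_2=\sigma^2=0.01$, the ratio $S_{N,2}/V_{N,2}$ exceeds $75$. So large a first component does occur: it carries $98.7\%$ of the fitted variance in the spectra analyzed by \citet{CLH}.

\subsection{Four moments do not determine the bound}
Let $3\le N<k$, and let $\xi$ have rank $k$ with Legendre eigenfunctions. Compare independent standard normal scores with independent scores taking the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. The two laws share all moments up to order four, and hence have the same $S_{N,k}$.

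For normal scores, Theorem~\ref{thm:visits} gives $V_{N,k}\ge c\lambda_N^2$ for every $\sigma$. For the discrete scores, $V_{N,k}\to2\lambda_k^2$ as $\sigma\to0$. To see this, let $\widetilde\xi$ be the one among the $3^k$ possible curves that is closest to $U_1$ at $X_1$. Distinct polynomials differ almost everywhere, so $\P(\widetilde\xi\ne\xi)\to0$. Lemma~\ref{lem:pred} with $N_0=1$ and Theorem~\ref{thm:floor}(1) now give the limit.

An unbiased quadratic form has the same variance under both laws, which is at least $c\lambda_N^2$. Since $\lambda_k/\lambda_N$ can be arbitrarily small, even the best such form can be arbitrarily inefficient. This is why Section~\ref{sec:impl} uses contrasts that are not quadratic.

\subsection{Condition (C1) cannot be dropped}
Let $N=k=2$ and let $\xi$ be Gaussian. Suppose that $\psi_1$ vanishes on one interval, that $|\psi_1|\ge c_1>0$ on another, and that $\psi_2$ has no zero on either. Take nonnegative bumps $g_0$ and $g_1$ supported in the respective intervals, and put $H=g_0\otimes g_1+g_1\otimes g_0$. Then $H_X\neq0$ only when one visit falls in each interval. In that event $\Sigma_X\succeq\operatorname{diag}(\sigma^2,c_1^2\lambda_1)$, after ordering the visits. Hence \eqref{dual} gives $V_{2,2}\ge c\lambda_1\sigma^2$. The extra visit in Theorem~\ref{thm:visits}(2) is therefore sometimes needed.

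\section{Concluding remarks}\label{sec:end}
Under Gaussian errors, and for Gaussian or bounded curves, the independence of the visit times accounts for the whole gap between the spline estimator of an eigenvalue and the best possible estimator. The gap is largest for small components that lie beneath dominant ones.

For curves that are neither Gaussian nor bounded, we have only placed the optimal variance between $V^\circ_{N,k}$ and $V_{N,k}$. For non-Gaussian errors, $V_{N,k}$ is attained but is not shown to be optimal. Our limit theorems fix $N$, $k$ and the law of the data, so they do not cover the growing number of components treated by \citet{CLH}. We have not studied the finite-sample behavior of $\check\lambda_k$, which will depend on the order in which the contrasts are listed.

\appendix
\section{Proofs}
We write $\psi,\lambda,\zeta,\tau,V,V^\circ$ for $\psi_k,\lambda_k,\zeta_k,\tau_k,V_{N,k},V^\circ_{N,k}$. The eigenfunctions are continuous, so $w$ is bounded. By (A2), $\E(U_j^4\mid\bm X)$ is bounded.

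\subsection{Two upper bounds on the optimal variance}
Let $\Sym$ denote averaging over all permutations of the visits. It is a contraction on $L^2(P)$ and maps $\mathcal C$ into itself. Hence
\begin{equation}\label{sym}
\Sym(a)-\varphi\in\mathcal C\quad\text{implies}\quad V\le\E a^2 .
\end{equation}
Every centered square-integrable function of $\bm X$ lies in $\mathcal C$, because its $j$th martingale difference lies in $\mathcal C_j$. In particular, $\bar\varphi=\Sym(w_1w_2U_1U_2)-\lambda$ satisfies $\bar\varphi-\varphi\in\mathcal C$.

\begin{lemma}\label{lem:quad}
If $F=\bm U^\top\mathbf A\bm U$ is unbiased, then $\Sym\{F-\E(F\mid\bm X)\}-\varphi\in\mathcal C$. Consequently $V\le\E\Var(F\mid\bm X)$.
\end{lemma}

\begin{proof}
Write $\Sym(F-w_1w_2U_1U_2)=\bm U^\top\mathbf D\bm U$. The matrix $\mathbf D$ is symmetric and equivariant under permutations of the visits. Both forms are unbiased, so polarization gives, for all symmetric polynomials $H$,
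\[
N(N-1)\E\{D_{12}H(X_1,X_2)\}+N\E\{D_{11}H(X_1,X_1)\}=0 .
\]
The left side is the integral of $H$ against a symmetric finite signed measure on $[0,1]^2$, which must therefore vanish. Its absolutely continuous part and its part on the diagonal vanish separately. Thus $\E(D_{jl}\mid X_j,X_l)=0$ for all $j,l$, including $j=l$.

Reveal the remaining times one by one. This gives $D_{jl}=\sum_{r\notin\{j,l\}}D_{jl}^{(r)}$, where $D_{jl}^{(r)}$ has mean zero in $X_r$. Since $D_{jl}^{(r)}U_jU_l\in\mathcal C_r$, we obtain $\bm U^\top\mathbf D\bm U\in\mathcal C$. Its conditional mean given $\bm X$ is a centered function of $\bm X$, and so also lies in $\mathcal C$. Subtracting it proves the first claim, and \eqref{sym} gives the second.
\end{proof}

\begin{lemma}\label{lem:pred}
Let $N=N_0+N_1$ with $N_1\ge2$. Let $\widetilde\xi$ be a curve determined by $Z_1,\dots,Z_{N_0}$ with $\E\|\widetilde\xi\|_2^4<\infty$, and put $\Delta=\int\psi^2(\xi-\widetilde\xi)^2/f$. Then
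\[
V\le\Var(\zeta^2)+\frac{4\E\{\zeta^2(\tau+\Delta)\}}{N_1}+\frac{2\E(\tau+\Delta)^2}{N_1(N_1-1)} .
\]
\end{lemma}

\begin{proof}
For $j>N_0$, put $\delta_j=w_j\widetilde\xi(X_j)-\langle\widetilde\xi,\psi\rangle$ and $W_j=w_jU_j-\delta_j$. Given $\xi$ and the first $N_0$ visits, the $W_j$ are i.i.d.\ with mean $\zeta$ and some variance $v\le\tau+\Delta$. Let $a$ be the average of $W_jW_l-\lambda$ over distinct $j,l>N_0$. Its conditional mean is $\zeta^2-\lambda$, and its conditional variance is $4\zeta^2v/N_1+2v^2/\{N_1(N_1-1)\}$. So $\E a^2$ is at most the stated bound. Also
\[
W_jW_l-w_jw_lU_jU_l=-\delta_jW_l-w_jU_j\delta_l\in\mathcal C_j+\mathcal C_l ,
\]
where both products are square integrable by conditional independence. Hence $\Sym(a)-\bar\varphi\in\mathcal C$, and \eqref{sym} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}
\emph{Part (1).} The upper bound follows from \eqref{Vdef}. For the lower bound, put $e_j=w_j\sigma(X_j)\epsilon_j$ and $d_j=w_j\xi(X_j)-\zeta$, so that $w_jU_j=\zeta+e_j+d_j$. Define the unobservable variable
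\[
\varphi^\circ=\frac1{N(N-1)}\sum_{j\ne l}(\zeta+e_j)(\zeta+e_l)-\lambda .
\]
Expanding the square gives $\E\varphi^{\circ2}=V^\circ$.

Integrating $\varphi^\circ$ over $\epsilon_j$ removes its dependence on $X_j$. Therefore $\varphi^\circ$ is orthogonal to every square-integrable variable that does not involve $\epsilon_j$ and has mean zero in $X_j$. This applies to all of $\mathcal C_j$. It also applies to the terms $d_j(\zeta+e_l)$ and $d_jd_l$, which make up $\bar\varphi-\varphi^\circ$. Thus
\begin{equation}\label{orth}
\varphi^\circ\perp\mathcal C,\qquad \E(\varphi\varphi^\circ)=\E(\bar\varphi\varphi^\circ)=V^\circ .
\end{equation}
It follows that $V^\circ=\E(\varphi^*\varphi^\circ)\le(VV^\circ)^{1/2}$.

\emph{Part (2).} Equality holds exactly when $\varphi\perp\mathcal C$, or by symmetry when $\varphi\perp\mathcal C_1$. Let $b$ be bounded with $\E b(X_1)=0$, and put
\[
\eta=\int b\psi\xi,\qquad h(x)=\E\{\eta\xi(x)\},\qquad F=\sum_{l\ge2}w_lU_l,\qquad K=\sum_{l\ge2}w_lh(X_l).
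\]
For bounded $c$, integration over $(X_1,\epsilon_1)$ gives
\begin{equation}\label{cov}
\E\{\varphi\,b(X_1)c(Z_{-1})\}=\frac2{N(N-1)}\E\{(\eta F-K)c(Z_{-1})\}.
\end{equation}

Suppose that $\varphi\perp\mathcal C_1$. Then $F\,\E(\eta\mid Z_{-1})=K$. On $\{K\ne0\}$ some $w_l$ is nonzero, so by (B1) the law of $F$ given $X_2,\dots,X_N$ has a positive continuous density. There $|K/F|$ has infinite conditional mean, whereas $\eta$ is integrable. Hence $K=0$ almost surely. Its summands are i.i.d., so $\psi h=0$ almost everywhere and $\E\eta^2=\int b\psi h=0$.

Apply this to the centered indicators of rational intervals. Almost surely, $\psi\xi/f$ is then constant almost everywhere, that is, $\psi\xi=\zeta f$. Multiplying by $\zeta$ and taking expectations gives $\psi^2=f$, and so $\xi=\zeta\psi$.

Conversely, if $\xi=\zeta\psi$ and $f=\psi^2$, then $\eta=0$ for every $b$. So \eqref{cov} vanishes, and the products $b(X_1)c(Z_{-1})$ span a dense subspace of $\mathcal C_1$.

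\emph{Part (3).} The lower bound is part (1). In Lemma~\ref{lem:pred}, take $N_0=\lfloor\sqrt N\rfloor$ and
\[
\widetilde\xi=\sum_{l\le d}\psi_l\cdot\frac1{N_0}\sum_{j\le N_0}\frac{U_j\psi_l(X_j)}{f(X_j)},
\]
where the sum is restricted to positive eigenvalues. For fixed $d$, each coefficient converges in $L^4$ to $\langle\xi,\psi_l\rangle$, by the law of large numbers given $\xi$. Also $\E\|\sum_{l>d}\langle\xi,\psi_l\rangle\psi_l\|_2^4\to0$ as $d\to\infty$. If $d$ grows slowly enough, we thus have $\E\|\xi-\widetilde\xi\|_2^4\to0$.

This choice does not depend on $k$. Uniformly over the stated indices, $\E\Delta^2=o(1)$ and $\E(\zeta^2\Delta)\le(\E\zeta^4\,\E\Delta^2)^{1/2}=o(\lambda)$. Since $\tau\ge\inf\sigma^2/\sup f>0$ and $N_1/N\to1$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Theorem 25.21 of \citet{vdV} in the following form. Suppose that a family of one-sided paths is differentiable in quadratic mean, that its scores form a convex cone, and that the derivative of $\lambda$ along a path with score $\mathfrak s$ is $\E(\varphi\mathfrak s)$. Let $\varphi_{\mathcal T}$ be the projection of $\varphi$ onto the closed linear span $\mathcal T$ of the scores. Then $\E\varphi_{\mathcal T}^2$ is a local minimax bound.

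Bounded design contrasts have mean zero along all our paths, so $\mathcal T\perp\mathcal C$. To prove $\varphi_{\mathcal T}=\varphi^*$, it therefore suffices to show that $\varphi-\varphi_{\mathcal T}\in\mathcal C$.

\emph{Step 1: Gaussian paths and part (2).} The eigenvalues of $\Sigma_X$ are bounded away from zero and infinity. The path $G+tH$ is thus differentiable in quadratic mean, with score
\[
\mathfrak s_H=\tfrac12\{\bm U^\top\Sigma_X^{-1}H_X\Sigma_X^{-1}\bm U-\tr(\Sigma_X^{-1}H_X)\}.
\]
These scores form a convex cone, whose span corresponds to all symmetric polynomials $H$. For a centered form $a=\bm U^\top\mathbf A\bm U-\tr(\mathbf A\Sigma_X)$,
\[
\E a^2=2\E\tr\{(\mathbf A\Sigma_X)^2\}\asymp\E\tr(\mathbf A^2),\qquad \E(a\mathfrak s_H)=\E\tr(\mathbf AH_X).
\]
The second identity gives $\E(\varphi\mathfrak s_H)=\langle H,\psi\otimes\psi\rangle$, which is the derivative of $\lambda$. The first shows that the centered forms are a closed subspace.

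Hence $\varphi_{\mathcal T}$ is a centered form, and it is symmetric in the visits. Its matrix satisfies $\E(g_X^\top\mathbf Ag_X)=\E(\varphi\mathfrak s_{g\otimes g})=\langle g,\psi\rangle^2$ for polynomials $g$. Lemma~\ref{lem:quad} gives $\varphi-\varphi_{\mathcal T}\in\mathcal C$. Finally, $\E\varphi_{\mathcal T}^2=\sup_H\{\E(\varphi\mathfrak s_H)\}^2/\E\mathfrak s_H^2$. This is \eqref{dual}, since polynomials are uniformly dense in the continuous kernels.

\emph{Step 2: mixture paths.} Let $Q$ be the law of the data when $\xi=0$. Under $Q$ the visits are independent. For bounded measurable $g$, put
\[
L_g(Z_j)=\exp\Big[\frac{U_jg(X_j)-g^2(X_j)/2}{\sigma^2(X_j)}\Big].
\]
The law $Q_g$ of the data when $\xi=g$ has density $\prod_jL_g(Z_j)$ with respect to $Q$.

Write $|\bm U|=\sum_j|U_j|$. By Chebyshev's inequality, $\max_j|\xi(x_j)|\le C$ with probability at least $1/2$, for a constant $C$ that does not depend on the $x_j$. Thus $dP/dQ\ge ce^{-C|\bm U|}$. It follows that $dQ_g/dP\in L^2(P)$. By the Cauchy--Schwarz inequality, it also follows that
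\begin{equation}\label{expint}
\E_Q\big(|a|e^{t|\bm U|}\big)<\infty\qquad\text{for all }a\in L^2(P),\ t>0 .
\end{equation}
This bound justifies all the limits and derivatives taken below.

A mixture path has $dP_t/dP=1+t\mathfrak s$, where $\mathfrak s=\sum_r\alpha_r(dQ_{g_r}/dP-1)\in L^2(P)$. It is differentiable in quadratic mean with score $\mathfrak s$, by dominated convergence, and these scores form a convex cone. Its covariance is $G+t\sum_r\alpha_r(g_r\otimes g_r-G)+O(t^2)$. So the derivative of $\lambda$ is $\sum_r\alpha_r(\langle g_r,\psi\rangle^2-\lambda)=\E(\varphi\mathfrak s)$.

Put $a=\varphi-\varphi_{\mathcal T}$. It is centered, symmetric in the visits, and orthogonal to all the scores. Hence
\begin{equation}\label{one}
\E_Q\Big\{a\prod_jL_g(Z_j)\Big\}=0
\end{equation}
for every polynomial $g$. Every bounded measurable function is an almost everywhere limit of uniformly bounded polynomials, so \eqref{one} holds for all such functions.

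\emph{Step 3: a different curve at each visit.} Fix bounded measurable $g_1,\dots,g_N$ and a probability vector $(\theta_1,\dots,\theta_N)$. Cut $[0,1]$ into equal cells. Independently on each cell, set $g=g_r$ with probability $\theta_r$. Average \eqref{one} over this choice and let the cells shrink. Almost surely the $X_j$ eventually lie in distinct cells, so
\[
\E_Q\Big[a\prod_j\Big\{\sum_r\theta_rL_{g_r}(Z_j)\Big\}\Big]=0 .
\]
This homogeneous polynomial in $\theta$ vanishes on the simplex, and hence identically. Taking the coefficient of $\theta_1\cdots\theta_N$ and using the symmetry of $a$, we obtain
\begin{equation}\label{many}
\E_Q\Big\{a\prod_jL_{g_j}(Z_j)\Big\}=0 .
\end{equation}

\emph{Step 4: part (3).} For continuous $g$, put $g_j=g+t_j\sigma^2w$ in \eqref{many}. At $t_1=\dots=t_N=0$, take the value, the first derivatives and the mixed second derivatives. With $g=\xi$, these give
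\[
\E(a\mid\xi)=\E(ae_j\mid\xi)=\E(ae_je_l\mid\xi)=0,\qquad j\ne l .
\]
So $\E(a\varphi^\circ)=0$, and \eqref{orth} gives $\E(\varphi_{\mathcal T}\varphi^\circ)=V^\circ$. By the Cauchy--Schwarz inequality, $\E\varphi_{\mathcal T}^2\ge V^\circ$.

\emph{Step 5: part (1).} Define $\Pi_j=\E_Q(\cdot\mid X_j,Z_{-j})$ and $\Pi_j'=\E_Q(\cdot\mid Z_{-j})$. These operators commute and preserve the integrability in \eqref{expint}. For $I\subset\{1,\dots,N\}$, let
\[
a_I=\prod_{j\in I}(1-\Pi_j)\prod_{j\notin I}\Pi_j'\;a ,
\]
which depends only on the visits in $I$. We claim that $a_I=0$.

Since $L_0=1$, expanding the product and using \eqref{many} gives $\E_Q[a\prod_{j\in I}\{L_{g_j}(Z_j)-1\}]=0$. Take $g_j=\mu_j\sigma^2\bm 1_{A_j}$, with $\mu_j$ real and $A_j$ a Borel set. Then
\[
L_{g_j}(Z_j)-1=(1-\Pi_j)\big[\bm 1_{A_j}(X_j)\exp\{\mu_jU_j-\mu_j^2\sigma^2(X_j)/2\}\big].
\]
Move the conditional expectations onto $a$. As the $A_j$ are arbitrary, almost surely
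\[
\E_Q\Big\{a_I\exp\Big(\sum_{j\in I}\mu_jU_j\Big)\ \Big|\ X_j,\ j\in I\Big\}=0\qquad\text{for all rational }(\mu_j).
\]
Continuity and uniqueness of the Laplace transform prove the claim.

Summing over $I$ yields $\prod_j(1-D_j)a=0$, where $D_j=\Pi_j-\Pi_j'$. Telescoping gives
\begin{equation}\label{tele}
a=\sum_jD_j\prod_{l<j}(1-D_l)\,a .
\end{equation}
Now suppose that $\xi$ is uniformly bounded. Under $P$, the law of $U_j$ given $(X_j,Z_{-j})$ is a mixture of normal laws with bounded means. Its density with respect to $\mathcal N\{0,\sigma^2(X_j)\}$ is therefore at least $ce^{-C|U_j|}$. The Cauchy--Schwarz inequality gives $(\Pi_jh)^2\le C\,\E(h^2\mid X_j,Z_{-j})$, so $\Pi_j$ is bounded on $L^2(P)$. Moreover $\Pi_j'h=\E(\Pi_jh\mid Z_{-j})$, because under both laws $X_j$ has density $f$ and is independent of $Z_{-j}$. Thus $D_j$ maps $L^2(P)$ into $\mathcal C_j$, and \eqref{tele} shows that $a\in\mathcal C$. \qed

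\subsection{Proof of Theorem~\ref{thm:visits}}
\emph{Lower bounds.} Under (C1), $\int\psi_k^2\psi_1^2/f>0$. The bound on $S_{N,k}$ then follows from \eqref{Slow} and $G(x,x)\ge\lambda_1\psi_1^2(x)$. Theorem~\ref{thm:floor}(1) gives $V\ge2\lambda_k^2+c\sigma^4$, which settles the case $N\ge k$.

For $N<k$ it remains to prove $V\ge c\lambda_N^2$. Put $t_j=\chi(X_j)$ and solve
\[
\sum_{l\le N}\alpha_l\,p_l[t_1,\dots,t_j]=p_k[t_1,\dots,t_j],\qquad j\le N .
\]
This system is continuous and nonsingular on the compact set $T^N$, so $|\bm\alpha|\le C$. Newton's interpolation formula gives $(\psi_k)_X=\Psi\bm\alpha$, where $\Psi=\{\psi_l(X_j)\}_{j,l\le N}$. Since $\Sigma_X\succeq\lambda_N\Psi\Psi^\top$, we have $\Psi^\top\Sigma_X^{-1}\Psi\preceq\lambda_N^{-1}\mathbf I$. Thus $(\psi_k)_X^\top\Sigma_X^{-1}(\psi_k)_X\le C/\lambda_N$. Taking $H=\psi_k\otimes\psi_k$ in \eqref{dual} finishes the proof.

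\emph{Reduction of the upper bounds.} Put $d=s-1$. Suppose that $F$ is an unbiased form whose coefficients are bounded by a constant of the permitted kind. Suppose also that $F$ is unchanged when a combination of $(\psi_1)_X,\dots,(\psi_d)_X$ is added to $\bm U$. We may then delete the first $d$ components of $\xi$. Given $\bm X$, the remaining observations are centered normal with variances at most $\Lambda_s+\sigma^2$. Lemma~\ref{lem:quad} gives $V\le\E F^2\le C(\Lambda_s+\sigma^2)^2$. It remains to construct $F$. For $d=0$, take $F=w_1w_2U_1U_2$. Now let $d\ge1$.

\emph{Part (2).} Here $d+2\le N$. Let $\Delta_0=\det\{\psi_l(X_j)\}_{j,l\le d}$. For $r\in\{d+1,d+2\}$, let $\Delta_r(\bm U)$ be the determinant with rows $(\psi_1(X_j),\dots,\psi_d(X_j),U_j)$, $j=1,\dots,d,r$. Integrating $w_r\Delta_r(g_X)$ over $X_r$ replaces the last row by $(0,\dots,0,\langle g,\psi_k\rangle)$, because $d<k$. The result is $\Delta_0\langle g,\psi_k\rangle$. Also $\E\Delta_0^2>0$, by linear independence of the eigenfunctions. Hence
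\[
F=w_{d+1}w_{d+2}\,\Delta_{d+1}(\bm U)\Delta_{d+2}(\bm U)/\E\Delta_0^2
\]
has the required properties.

\emph{Part (1).} Only $s=d+1$ visits may now be available. Call a bounded function $\rho$ \emph{admissible} if $\int\rho\psi_1\psi_l=0$ for all $l\le d$. Put $\kappa(\rho)=\det(\int\rho\psi_j\psi_l)_{2\le j,l\le d}$, with $\kappa=1$ if $d=1$.

By Andr\'eief's identity, the integral form of the Cauchy--Binet formula, $\E\mathcal D_\rho(g_X)$ is $s!$ times the Gram determinant of $(\psi_1,\dots,\psi_d,g)$ under the signed measure $\rho\,dx$. For admissible $\rho$, the first row and column of that Gram matrix are $(0,\dots,0,\langle g,\rho\psi_1\rangle)$. Therefore
\begin{equation}\label{andr}
\E\mathcal D_\rho(g_X)=-s!\,\kappa(\rho)\,\langle g,\rho\psi_1\rangle^2 .
\end{equation}
When $\kappa(\rho)\ne0$, write $F_\rho=-\mathcal D_\rho/\{s!\,\kappa(\rho)\}$. The function $\rho_0=p_k\circ\chi$ is admissible and satisfies $\rho_0\psi_1=\psi_k$, but $\kappa(\rho_0)$ may vanish.

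We next find an admissible $\rho_1$ with $\kappa(\rho_1)\ne0$. Choose distinct points $x_1,\dots,x_s$ at which $\psi_1\neq0$. By (C1), every $d\times d$ minor of the $s\times d$ matrix $\{\psi_l(x_j)\}$ is nonzero. Its column space is therefore $E=\{y:\sum_j\nu_jy_j=0\}$, with every $\nu_j\ne0$. The bilinear form
\[
\mathcal B(y,y')=\sum_j\nu_jy_jy_j'/\psi_1(x_j)
\]
is nondegenerate on $\mathbb R^s$, and $E$ is the $\mathcal B$-orthogonal complement of the first column. So the vectors of $E$ that are $\mathcal B$-orthogonal to all of $E$ are exactly the multiples of the first column. Hence $\mathcal B$ is nondegenerate on the span of columns $2,\dots,d$.

On the finite-dimensional span of the products $\psi_j\psi_l$, $j,l\le d$, the functional $h\mapsto\sum_j\nu_jh(x_j)/\psi_1(x_j)$ equals $\int\rho_1h$ for some $\rho_1$ in that span. By the preceding paragraph, $\rho_1$ is admissible and $\kappa(\rho_1)\ne0$.

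For large $t$ we also have $\kappa(\rho_0\pm t\rho_1)\ne0$. By \eqref{andr} and the parallelogram identity,
\[
F=\tfrac12F_{\rho_0+t\rho_1}+\tfrac12F_{\rho_0-t\rho_1}-t^2F_{\rho_1}
\]
is unbiased. It has bounded coefficients and the required invariance, and it depends only on $N$, $k$, $f$ and $\psi_1,\dots,\psi_k$. \qed

\subsection{Proof of Proposition~\ref{prop:lin}}
This is a standard series-regression argument \citep{Newey}. Let $\P_n$ denote the average over subjects and ordered pairs of distinct visits, with a prime marking the second visit. Let $\mathcal X$ be the collection of all visit times, and put $R=UU'-G(X,X')$. If the function $v$ is determined by $\mathcal X$, and $\widetilde R$ is one of $R$, $U$ and $U'$, then independence across subjects gives
\begin{equation}\label{cv}
\E\{(\P_nv\widetilde R)^2\mid\mathcal X\}\le Cn^{-1}\P_nv^2 .
\end{equation}

Take a spline basis $\bm\phi$ that is orthonormal in $L^2(f)$, and use $\bm B=\bm\phi\otimes\bm\phi$. None of the estimators depends on this choice. Standard spline bounds \citep{Schumaker} give $\sup|\bm\phi|^2\le CJ$, and provide splines $m_J$ and $G_J$ within $CJ^{-q}=o(n^{-1/2})$ of $m$ and $G$ in the supremum norm. A second-moment bound gives $\|\widehat{\mathbf Q}-\mathbf I\|=O_p(J^2/\sqrt n)=o_p(1)$, and likewise for the Gram matrix of $\bm\phi$.

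By \eqref{cv}, the error $e=\widehat m-m$ equals $m_J-m+\bm\phi^\top\bm\theta$ with $|\bm\theta|=O_p(\sqrt{J/n})$. So $\|e\|_\infty=O_p(J/\sqrt n)$. The normal equations give
\[
\widehat G-G_J=\bm B^\top\widehat{\mathbf Q}^{-1}\P_n\bm B(R+r),\qquad r=G-G_J-eU'-e'U+ee' .
\]
Both $|\P_n\bm BR|$ and $(\P_nr^2)^{1/2}$ are $O_p(J/\sqrt n)$. Hence $\widehat G-G$ is $O_p(J/\sqrt n)$, in $L^2$ and in the empirical norm. Perturbation of a simple eigenvalue \citep[Chapter 5]{HE} yields
\[
\widehat\lambda_k-\lambda=\langle\widehat G-G,\psi\otimes\psi\rangle+O_p(J^2/n),\qquad
\|\widehat\psi_k\otimes\widehat\psi_k-\psi\otimes\psi\|_2=O_p(J/\sqrt n).
\]

Put $\bm b=\langle\bm B,\psi\otimes\psi\rangle$, $\widetilde v=\bm B^\top\widehat{\mathbf Q}^{-1}\bm b$ and $v_J=\bm B^\top\bm b$. Since $J^2/n=o(n^{-1/2})$,
\[
\widehat\lambda_k-\lambda=\P_n\widetilde v(R+r)+o_p(n^{-1/2}).
\]
We have $\P_n\widetilde v^2=O_p(1)$, and \eqref{cv} gives $\bm\theta^\top\P_n(\widetilde v\bm\phi U')=O_p(J/n)$. The same holds with the visits exchanged, so $\P_n\widetilde vr=O_p(J^{-q}+J^2/n)=o_p(n^{-1/2})$.

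Next, $\P_n(\widetilde v-v_J)^2=O_p(J^4/n)$. The function $v_J$ is the projection of $w\otimes w$ onto the splines in $L^2(f\otimes f)$, so it converges to $w\otimes w$ in that space. A last use of \eqref{cv} gives $\P_n\widetilde vR=\P_n(w\otimes w)R+o_p(n^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}
Keep the notation of the previous proof, and write $M=M_n$. Let $\varphi_J$ be $\varphi$ with $v_J$ in place of $w\otimes w$. Then $\varphi_J\to\varphi$ in $L^2(P)$.

Put $\widehat R=\widehat U\widehat U'-\widehat G$. The bounds above give
\[
\|\widehat v\|_\infty=O_p(J),\qquad \|\widehat v-\widetilde v\|_\infty=O_p(J^2/\sqrt n),\qquad \P_n(\widehat R-R)^2=O_p(J^2/n).
\]
Conditioning on $\mathcal X$ also gives $\P_n\{(\widetilde v-v_J)^2R^2\}=O_p(J^4/n)$. Therefore
\begin{equation}\label{ifest}
n^{-1}\sum_i(\widehat\varphi_i-\varphi_{J,i})^2=O_p(J^4/n).
\end{equation}

Let $T_r$ be $\widehat T_r$ with expectations in place of $\bar b_r$ and $\bar c_r$. The $T_r$, together with the centered functions of a single $X_j$, span a dense subspace of $\mathcal C$. The latter functions are orthogonal to every $T_r$, by independence, and to $\varphi$, because $\E(\varphi\mid\bm X)=0$. So $\varphi-\varphi^*$ lies in the closed span of the $T_r$.

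Let $\bm T=(T_r)_{r\le M}$, and let $\bm\beta_n$ minimize $\E(\varphi_J-\bm\beta^\top\bm T)^2+|\bm\beta|^2/M$. Comparison with $\bm\beta=\bm0$ shows that $|\bm\beta_n|\le C\sqrt M$. Comparison with any fixed, finitely supported $\bm\beta$ shows that $\limsup\E(\varphi-\bm\beta_n^\top\bm T)^2\le V$. By Pythagoras' theorem,
\begin{equation}\label{conv}
\varphi-\bm\beta_n^\top\bm T\to\varphi^*\quad\text{in }L^2(P).
\end{equation}

All entries of $\bm T_i$ and $\widehat{\bm T}_i$ are bounded by one. With bars denoting averages over subjects,
\[
\max_i|\widehat{\bm T}_i-\bm T_i|+|\overline{\bm T}|=O_p(\sqrt{M/n}),\qquad
\big|\overline{\widehat{\bm T}}-\overline{\bm T}\big|=O_p(M/n).
\]
The empirical and population ridge matrices differ by $O_p(M/\sqrt n)$, and their inverses have norm at most $M$. By \eqref{ifest}, the right sides of the two normal equations differ by $O_p(\sqrt MJ^2/\sqrt n)$. Hence $|\widehat{\bm\beta}-\bm\beta_n|=O_p(M^{5/2}J^2/\sqrt n)$, and
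\[
\widehat{\bm\beta}^\top\overline{\widehat{\bm T}}=\bm\beta_n^\top\overline{\bm T}+O_p(M^3J^2/n)=\bm\beta_n^\top\overline{\bm T}+o_p(n^{-1/2}).
\]
Proposition~\ref{prop:lin} and \eqref{conv} now give the expansion of $\check\lambda_k$. The same bounds show that $n^{-1}\sum_i(\widehat\varphi_i-\widehat{\bm\beta}^\top\widehat{\bm T}_i-\varphi_i^*)^2=o_p(1)$, so $\widehat V\to V$ in probability.

Finally, assume (B1). For each score $\mathfrak s$, $\E(\varphi^*\mathfrak s)=\E(\varphi\mathfrak s)$ is the derivative of $\lambda$ along the path. By Le Cam's third lemma, $\sqrt n\{\check\lambda_k-\lambda_k(P_{1/\sqrt n})\}$ converges to $\mathcal N(0,V)$ under $P_{1/\sqrt n}$. This gives equality in \eqref{LAM}. \qed

\end{document}
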